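\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{Wasserstein ABC under misspecification:\\ limiting shapes and sharp rates in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Approximate Bayesian computation (ABC) with the Wasserstein distance is known to concentrate around the best-fitting parameter when its threshold approaches the minimal distance $\varepsilon_\star$ slowly and from above. For smooth misspecified models with observations in dimension $d\geq2$, the resulting bound is at best $n^{-1/(2d)}$. For such models, with compact supports and the distance of order two, we find the limit in total variation of the ABC posterior in every dimension. The thresholds may approach $\varepsilon_\star$ from either side at any speed, or converge to any value in an interval below $\varepsilon_\star$. In the latter case a Bernstein--von Mises theorem holds at scale $n^{-1/2}$. A suitable threshold gives concentration around the best-fitting parameter at rate $n^{-\min(1/3,\,2/d)}$, and in general no threshold sequence converging to $\varepsilon_\star$ does better. The main step uses negative dependence in the assignment problem to show that the bias of the empirical transport cost has vanishing curvature in the parameter.
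\end{abstract}

\section{Introduction}

Models whose likelihood is out of reach can often still be simulated. Approximate Bayesian computation exploits this by keeping the parameters whose simulations fall within a threshold of the observations. \citet{B19a} measure this proximity by the Wasserstein distance between empirical distributions, and prove that the resulting Wasserstein ABC (WABC) posterior concentrates. They leave three questions open: whether their rate is optimal, how it really depends on the dimension of the observations, and what happens when the threshold falls below the distance between the model and the data-generating distribution.

We address these questions for smooth misspecified models. Our assumptions are stronger than theirs, and in return we replace an upper bound by an asymptotic description of the whole WABC posterior. It shows that the dimension affects the location of this distribution and the calibration of the threshold, but neither the form of the limit nor the order of its spread.

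\subsection{Set-up and notation}

The observations $y_{1:n}$ are i.i.d.\ from $\mu_\star$ on a bounded set $\mathcal Y\subset\mathbb R^d$, with empirical distribution $\hat\mu_n$. Given $\theta\in\mathcal H\subset\mathbb R^k$, the synthetic data $z_{1:n}$ are i.i.d.\ from $\mu_\theta$ on $\mathcal Y$, with empirical distribution $\hat\mu_{\theta,n}$. The symbols $\mathbb P_\theta$ and $\E_\theta$ refer to $z_{1:n}$ with $y_{1:n}$ held fixed. We write $\W$ for the Euclidean $2$-Wasserstein distance, so that
\[
n\W^2(\hat\mu_n,\hat\mu_{\theta,n})=\min_{\sigma}\sum_{i=1}^n|y_{\sigma(i)}-z_i|^2,
\]
where $\sigma$ ranges over permutations. Let $\theta_\star$ minimize $m(\theta)=\W^2(\mu_\star,\mu_\theta)$, and set $\varepsilon_\star=m(\theta_\star)^{1/2}$. We write $\mu(g)=\int g\,d\mu$ and $x_\pm=\max(\pm x,0)$, and $\Phi$ is the standard Normal distribution function.

\subsection{Wasserstein ABC}

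For a prior $\pi$ and a threshold $\varepsilon_n$, the WABC posterior is
\[
\pi_n(d\theta)\propto L_n(\theta)\,\pi(d\theta),\qquad L_n(\theta)=\mathbb P_\theta\{\W(\hat\mu_n,\hat\mu_{\theta,n})\le\varepsilon_n\}.
\]
Proposition 3.2 and Corollary 3.1 in the arXiv version of \citet{B19a} require $\varepsilon_n-\varepsilon_\star\geq\W(\hat\mu_n,\mu_\star)$ with probability tending to one. When $\varepsilon_\star>0$ and $m$ has a nondegenerate minimum, their bound on $|\theta-\theta_\star|$ is at least of order $(\varepsilon_n-\varepsilon_\star)^{1/2}$. For data with a bounded density, it is therefore no better than $n^{-1/(2\max(d,2))}$.

\subsection{Related works and plan}

\citet{LDA} give explicit concentration bounds for integral probability semimetrics, including the $1$-Wasserstein distance. Their thresholds also stay above $\varepsilon_\star$, by a margin governed by a Rademacher complexity. \citet{WKR} obtain a limiting shape for classifier-based ABC when the threshold dominates the estimation error.

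The closest result is Theorem 2 of \citet{FRR}, on misspecified ABC with finitely many asymptotically Normal summaries. The two non-Normal shapes that we find appear there. Those authors also show by example that a parameter-dependent variance can move the posterior away from the best-fitting parameter at smaller thresholds. Their theorem covers neither such thresholds nor the Wasserstein distance. For fixed thresholds, $L_n$ is a coarsened likelihood \citep{MD}, and \citet{DTKD} relate the exponential order of such likelihoods to a constrained Kullback--Leibler divergence through Sanov's theorem. A limiting shape requires $L_n$ up to a factor $1+o(1)$.

The empirical transport cost has Normal fluctuations of order $n^{-1/2}$ around its mean \citep{dBL}, but for $d>4$ its bias has the larger order $n^{-2/d}$ \citep{MNW}. This bias depends on $\theta$, so bounds on its size do not determine the shape of $\pi_n$. We control its second derivatives instead. The combinatorial input is the exchange property of assignment costs \citep{Mu}, with the log-concavity and spectral gap that follow from such properties \citep{BH,ALOV}. Lemma \ref{l:assign} is a version of these known facts, proved here in the form we need. To our knowledge, the curvature estimate derived from it, Lemma \ref{l:curv}, is new. We also borrow the decomposition of the cost into a linear part and a Bregman remainder \citep[see][]{MBNW}, the linearization of the Monge--Amp\`ere equation \citep{Ur,GS}, and exponential tilting in the manner of \citet{BR}.

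Section \ref{s:theory} contains the results and Section \ref{s:disc} discusses their scope. The proofs are in the appendix.

\section{Theoretical properties}\label{s:theory}

The following assumptions hold throughout. The first concerns identification and the prior.

\begin{assumption}\label{a:id}
We have $\varepsilon_\star>0$, the point $\theta_\star$ is interior to $\mathcal H$, and $\inf_{|\theta-\theta_\star|>x}m(\theta)>m(\theta_\star)$ for all $x>0$. The matrix $H=\nabla^2m(\theta_\star)$ is positive definite. Near $\theta_\star$, the prior has a continuous positive density.
\end{assumption}

The second places us within the regularity theory of optimal transport.

\begin{assumption}\label{a:smooth}
The distribution $\mu_\star$ has a positive $C^\infty$ density $f$ on a compact uniformly convex domain $K$ with $C^\infty$ boundary. For $\theta$ near $\theta_\star$, $\mu_\theta$ has a positive density $f_\theta$ on $K_\theta=\{z:\omega_\theta(z)\le0\}$. Here $f_\theta(z)$ and $\omega_\theta(z)$ are $C^\infty$ in $(\theta,z)$ for $z\in\mathbb R^d$, and $\omega_\theta$ is strongly convex with negative minimum.
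\end{assumption}

For $\theta$ near $\theta_\star$, the optimal map from $\mu_\theta$ to $\mu_\star$ has the form $z\mapsto z-\nabla\psi_\theta(z)/2$. We put
\[
v(\theta)=\Var_{\mu_\theta}(\psi_\theta),\qquad v_\star=v(\theta_\star).
\]
The appendix shows that $m$ and $v$ are smooth near $\theta_\star$ and that $v_\star>0$.

\subsection{Behavior of the target as $\varepsilon$ decreases}

Below $\varepsilon_\star$, acceptance is a large deviation event for every parameter. The associated rate function is
\[
I_\varepsilon(\theta)=\inf\{\KL(\nu|\mu_\theta):\W(\mu_\star,\nu)\le\varepsilon\}.
\]

\begin{proposition}\label{p:target}
There is $\varepsilon_0\in(0,\varepsilon_\star)$ such that, for $\varepsilon\in(\varepsilon_0,\varepsilon_\star)$, the function $I_\varepsilon$ has a unique minimizer $\theta_\varepsilon$, is smooth near it, and has a positive definite Hessian $J_\varepsilon$ there. Set $\theta_\varepsilon=\theta_\star$ for $\varepsilon\geq\varepsilon_\star$. Then, as $\varepsilon\to\varepsilon_\star$,
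\begin{equation}\label{e:drift}
\theta_\varepsilon=\theta_\star+\frac{(\varepsilon_\star^2-\varepsilon^2)_+}{2v_\star}H^{-1}\nabla v(\theta_\star)+O\big((\varepsilon_\star-\varepsilon)_+^2\big).
\end{equation}
\end{proposition}

From now on $\varepsilon_0$ is the constant constructed in the proof. It depends only on $\mu_\star$ and the model.

\subsection{Behavior of the WABC posterior as $n\to\infty$}

For finite $n$, the squared threshold should be compared with the smallest expected cost that the model can achieve. Define
\[
\tau_n=\inf_{\theta\in\mathcal H}\E_\theta\W^2(\hat\mu_n,\hat\mu_{\theta,n}),\qquad t_n=\varepsilon_n^2-\tau_n,\qquad r_n=n^{-2/d}+n^{-1/2}\log n.
\]
The quantity $\tau_n$ depends only on the data and the simulator. It is the optimal value of a squared version of the criterion of \citet{B19b}. Our main result is the following.

\begin{proposition}\label{p:main}
Let $d\geq1$, and let $\varepsilon_n$ be thresholds, possibly data-dependent, that converge in probability to a constant $\varepsilon\in(\varepsilon_0,\varepsilon_\star]$. Then $\tau_n=\varepsilon_\star^2+O_{\mathbb P}(r_n)$, and there are random points
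\[
\hat\theta_n=\theta_{\varepsilon_n}+O_{\mathbb P}(r_n)
\]
such that $\|\pi_n-\tilde\pi_n\|_{\rm TV}\to0$ in probability, where $\tilde\pi_n$ is the following distribution on $\mathbb R^k$.
\begin{enumerate}
\item If $\varepsilon=\varepsilon_\star$, its density is proportional to
\begin{equation}\label{e:shape}
\Phi\left(\sqrt{\frac n{v_\star}}\Big\{t_n-\frac12(\theta-\hat\theta_n)^\top H(\theta-\hat\theta_n)\Big\}\right).
\end{equation}
\item If $\varepsilon<\varepsilon_\star$, it is Normal with mean $\hat\theta_n$ and covariance $(nJ_\varepsilon)^{-1}$.
\end{enumerate}
\end{proposition}

Formula \eqref{e:shape} contains three regimes. If $\sqrt n\,t_n\to+\infty$, the WABC posterior is asymptotically uniform on an ellipsoid. If $\sqrt n\,t_n$ has a finite limit, it has a non-Normal limit at scale $n^{-1/4}$. If $\sqrt n\,t_n\to-\infty$, it is asymptotically Normal with covariance $v_\star H^{-1}/(n|t_n|)$. In every dimension, its spread thus has the exact order
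\[
s_n=\begin{cases}t_n^{1/2}&\text{if }t_n>n^{-1/2},\\ n^{-1/4}&\text{if }|t_n|\le n^{-1/2},\\ (n|t_n|)^{-1/2}&\text{if }t_n<-n^{-1/2}.\end{cases}
\]

\subsection{Concentration as $n$ increases and $\varepsilon$ approaches $\varepsilon_\star$}

Taking $t_n$ more negative reduces the spread but increases the drift \eqref{e:drift}. Balancing the two gives the best rate.

\begin{corollary}\label{c:rate}
Let $\varepsilon_n\to\varepsilon_\star$ in probability, and put $r_n^\star=n^{-\min(1/3,\,2/d)}$.
\begin{enumerate}
\item For every $B_n\to\infty$,
\[
\pi_n\big(|\theta-\theta_\star|>B_n\{s_n+(t_n)_-+r_n\}\big)\to0\quad\text{in probability}.
\]
In particular, the choice $\varepsilon_n^2=(\tau_n-n^{-1/3})_+$ gives concentration at rate $r_n^\star$.
\item Suppose that $d\le6$ and $\nabla v(\theta_\star)\ne0$, or that $d$ is arbitrary and the model is that of Section \ref{s:ex}. Then, for every such threshold sequence and every $\delta_n=o(r_n^\star)$,
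\[
\pi_n(|\theta-\theta_\star|\le\delta_n)\to0\quad\text{in probability}.
\]
\end{enumerate}
\end{corollary}

The exponent in $r_n^\star$ exceeds that of \citet{B19a} in every dimension, and is four times as large when $d\geq6$.

\subsubsection{Example: scale model}\label{s:ex}

Let $X$ be uniform on the unit ball, let $\mu_\theta$ be the law of $\theta X$, and take a uniform prior on $[1/2,2]$. Choose a smooth $\varphi$, compactly supported in the open ball, with $\E\varphi(X)=0$ and $\E[|X|^2\varphi(X)]<0$. Let $\mu_\star$ be the law of $X-\alpha\nabla\varphi(X)$.

For small $\alpha>0$, the map $x\mapsto x-\alpha\nabla\varphi(x)$ is a diffeomorphism of the ball and the gradient of a strongly convex function. Since $\E[X\cdot\nabla\varphi(X)]=-d\,\E\varphi(X)=0$,
\[
m(\theta)=(\theta-1)^2\E|X|^2+\alpha^2\E|\nabla\varphi(X)|^2,\qquad \psi_\theta(\theta x)=(\theta^2-\theta)|x|^2+2\alpha\theta\varphi(x).
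\]
Both assumptions hold, with $\theta_\star=1$. We fix $\alpha$ small enough that
\[
v'(1)=4\alpha\E[|X|^2\varphi(X)]+8\alpha^2\E[\varphi(X)^2]<0.
\]

\section{Discussion}\label{s:disc}

In high dimension the WABC posterior can be much narrower than its distance to $\theta_\star$. In the scale model with $d>8$ and $t_n=0$, its spread is $n^{-1/4}$, while its center lies at a distance of order $n^{-2/d}$ from $\theta_\star$. Narrow credible sets are therefore no guarantee of accuracy.

The fastest rate is also expensive. When $\varepsilon_n\to\varepsilon_\star$, the proof shows that rejection sampling accepts with a probability of order $s_n^k\exp\{-(1+o_{\mathbb P}(1))\,n(t_n)_-^2/(2v_\star)\}$. Taking $t_n=0$ gives the rate $n^{-\min(1/4,\,2/d)}$ with order $n^{k/4}$ simulations per acceptance. This already equals $r_n^\star$ when $d\geq8$.

Our proofs rely on smooth strongly convex potentials and on $v_\star>0$. They do not cover the distance of order one, unbounded supports, well-specified models, or thresholds below $\varepsilon_0$.

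\begin{thebibliography}{99}\small
\bibitem[Anari et al.(2019)]{ALOV} Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. \emph{Proc. STOC}.
\bibitem[Bahadur and Ranga Rao(1960)]{BR} Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31.
\bibitem[Bernton et al.(2019a)]{B19a} Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019a). Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. B} 81. arXiv:1905.03747.
\bibitem[Bernton et al.(2019b)]{B19b} Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019b). On parameter estimation with the Wasserstein distance. \emph{Inf. Inference} 8.
\bibitem[Br\"and\'en and Huh(2020)]{BH} Br\"and\'en, P. and Huh, J. (2020). Lorentzian polynomials. \emph{Ann. Math.} 192.
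\bibitem[Caffarelli(1996)]{Ca} Caffarelli, L. A. (1996). Boundary regularity of maps with convex potentials II. \emph{Ann. Math.} 144.
\bibitem[del Barrio and Loubes(2019)]{dBL} del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. \emph{Ann. Probab.} 47.
\bibitem[Dewaskar et al.(2023)]{DTKD} Dewaskar, M., Tosh, C., Knoblauch, J. and Dunson, D. B. (2023). Robustifying likelihoods by optimistically re-weighting data. arXiv:2303.10525.
\bibitem[Fournier and Guillin(2015)]{FG} Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162.
\bibitem[Frazier et al.(2020)]{FRR} Frazier, D. T., Robert, C. P. and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. \emph{J. R. Stat. Soc. B} 82.
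\bibitem[Gilbarg and Trudinger(2001)]{GT} Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.
\bibitem[Gonz\'alez-Sanz and Sheng(2024)]{GS} Gonz\'alez-Sanz, A. and Sheng, S. (2024). Linearization of Monge--Amp\`ere equations and statistical applications. arXiv:2408.06534.
\bibitem[Legramanti et al.(2025)]{LDA} Legramanti, S., Durante, D. and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. \emph{Ann. Statist.} 53.
\bibitem[Manole et al.(2024)]{MBNW} Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.} 52.
\bibitem[Manole and Niles-Weed(2024)]{MNW} Manole, T. and Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.} 34.
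\bibitem[Miller and Dunson(2019)]{MD} Miller, J. W. and Dunson, D. B. (2019). Robust Bayesian inference via coarsening. \emph{J. Amer. Statist. Assoc.} 114.
\bibitem[Murota(2003)]{Mu} Murota, K. (2003). \emph{Discrete Convex Analysis}. SIAM.
\bibitem[Urbas(1997)]{Ur} Urbas, J. (1997). On the second boundary value problem for equations of Monge--Amp\`ere type. \emph{J. Reine Angew. Math.} 487.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Wang et al.(2022)]{WKR} Wang, Y., Kaji, T. and Ro\v{c}kov\'a, V. (2022). Approximate Bayesian computation via classification. \emph{J. Mach. Learn. Res.} 23.
\end{thebibliography}

\appendix
\section{Proofs}

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or on the data.

\subsection{Potentials and proof of Proposition \ref{p:target}}

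To a function $\phi$ on $K$ we associate $T=\nabla\phi$ and
\begin{gather*}
a(y)=|y|^2-2\phi(y),\qquad b(u)=|T(u)|^2-2u\cdot T(u)+2\phi(u),\\
G(y,u)=2\{\phi(y)-\phi(u)-T(u)\cdot(y-u)\}.
\end{gather*}
Expanding the square gives
\begin{equation}\label{e:split}
|y-T(u)|^2=a(y)+b(u)+G(y,u).
\end{equation}
We write $\eta=(\theta,\lambda)$, where $\lambda$ will be a tilting parameter.

\begin{lemma}\label{l:pot}
There is a $C^\infty$ map $\eta\mapsto\phi_\eta$ from a neighborhood of $(\theta_\star,0)$ to $C^{5,1/2}(K)$ such that $\nabla^2\phi_\eta\succeq cI$, $T_\eta$ is a diffeomorphism from $K$ to $K_\theta$, and $T_\eta$ pushes $e^{\lambda b_\eta}\mu_\star$ forward to $\mu_\theta$. Moreover $\mu_\star(b_{\theta,0})=0$.
\end{lemma}

\begin{proof}
Between smooth positive densities on smooth, compact, uniformly convex domains, the optimal map is a diffeomorphism $\nabla\phi^0$, where $\phi^0$ is smooth up to the boundary and $\nabla^2\phi^0\succ0$ \citep{Ca,Ur}. For $d=1$ this is elementary. Apply it to $\mu_\star$ and $\mu_{\theta_\star}$, and fix the additive constant by $\mu_\star(b)=0$. For $(\phi,\kappa)\in C^{5,1/2}(K)\times\mathbb R$, consider
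\[
\Big(f_\theta(\nabla\phi)\det\nabla^2\phi-e^{\lambda b+\kappa}f,\quad \omega_\theta(\nabla\phi)|_{\partial K},\quad \int_0^1\mu_\star(be^{r\lambda b})\,dr\Big).
\]
This is a smooth function of $(\phi,\kappa,\eta)$ with values in $C^{3,1/2}(K)\times C^{4,1/2}(\partial K)\times\mathbb R$, and it vanishes at $(\phi^0,0,\theta_\star,0)$.

Put $A=(\nabla^2\phi^0)^{-1}$. On $\partial K$, the gradient of $\omega_{\theta_\star}\circ\nabla\phi^0$ equals $q\mathbf n$, where $q>0$ and $\mathbf n$ is the outer normal. Since cofactor matrices of Hessians are divergence free, the derivative in $(\phi,\kappa)$ at this point is
\[
(\xi,\kappa')\mapsto\Big(\dv(fA\nabla\xi)-\kappa'f,\quad q\,\mathbf n\cdot A\nabla\xi,\quad 2\mu_\star\{\xi+(\nabla\phi^0-\mathrm{id})\cdot\nabla\xi\}\Big).
\]
The first two components form a uniformly elliptic Neumann problem. By Schauder theory and the Fredholm alternative \citep[Section 6.7]{GT}, for any data it is solvable for exactly one $\kappa'$, with $\xi$ unique up to a constant. The third component fixes that constant. The implicit function theorem thus gives a smooth family of zeros $(\phi_\eta,\kappa_\eta)$.

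Near the base point $\phi_\eta$ is strongly convex, so $T_\eta$ is a diffeomorphism onto a compact set with nonempty interior. The boundary of this set lies in $\partial K_\theta$, so the set is $K_\theta$. The third equation gives $\mu_\star(e^{\lambda b_\eta})=1$ and $\mu_\star(b_{\theta,0})=0$. Integrating the first gives $\kappa_\eta=0$, and it then becomes the required change of variables.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:target}]
Set $M(\eta)=\mu_\star(a_\eta)$ and $V=\lambda M$. Let $\psi_\eta=b_\eta\circ T_\eta^{-1}$, and let $\nu_\eta=e^{-\lambda\psi_\eta}\mu_\theta$, which is the image of $\mu_\star$ under $T_\eta$. Since $G_\eta\geq0$, \eqref{e:split} gives $\W^2(\mu_\star,\nu)\geq M+\nu(\psi_\eta)$ for all $\nu$ on $K_\theta$, with equality at $\nu_\eta$. In particular $M(\theta,0)=m(\theta)$. Also $\psi_{\theta,0}=\psi_\theta$ up to a constant, so $v(\theta)=\mu_\star(b_{\theta,0}^2)$. As $\nabla b=2\nabla^2\phi\,(T-\mathrm{id})$ and $\varepsilon_\star>0$, the function $b_{\theta_\star,0}$ is not constant, and $v_\star>0$.

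Using $\KL(\nu|\mu_\theta)=\KL(\nu|\nu_\eta)-\lambda\nu(\psi_\eta)$, we get for $\lambda>0$
\begin{equation}\label{e:var}
V(\theta,\lambda)=\min_\nu\{\KL(\nu|\mu_\theta)+\lambda\W^2(\mu_\star,\nu)\},
\end{equation}
attained at $\nu_\eta$. Hence $\partial_\lambda V=\W^2(\mu_\star,\nu_\eta)=M+\mu_\star(b_\eta)$, that is, $\lambda\partial_\lambda M=\mu_\star(b_\eta)$. Expanding $\mu_\star(e^{\lambda b_\eta})=1$ in $\lambda$ now gives
\begin{equation}\label{e:dM}
\partial_\lambda M(\theta,0)=-v(\theta)/2,\qquad \partial^2_\lambda V(\theta,0)=-v(\theta).
\end{equation}

We next fix some objects for the rest of the paper. Choose a smooth vector field $w$, compactly supported in the interior of $K$, with $\mu_\star(w\cdot\nabla b_{\theta_\star,0})>0$. Choose a closed ball $U$ centered at $\theta_\star$ and $\lambda_0\in(0,1]$ so that the prior density is continuous and positive on $U$ and, on $\mathcal N=U\times[0,\lambda_0]$,
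\[
\nabla^2_\theta M\succeq 3H/4,\qquad \partial_\lambda^2V\le-v_\star/2,\qquad \gamma(\eta):=\mu_\star(w\cdot\nabla b_\eta)\geq c.
\]
There is $c_U>0$ such that, for all $\theta\notin U$,
\begin{equation}\label{e:far}
I_\varepsilon(\theta)\geq c_U\quad(\varepsilon\le\varepsilon_\star),\qquad L_n(\theta)\le e^{-c_Un}.
\end{equation}
The second bound holds for large $n$ whenever $\W(\hat\mu_n,\mu_\star)\to0$ and $\limsup\varepsilon_n\le\varepsilon_\star$. Indeed, $\W(\mu_\star,\mu_\theta)\geq\varepsilon_\star+c$ off $U$. The first bound then follows from $\W^2\le C\|\cdot\|_{\rm TV}$ and Pinsker's inequality. The second follows from McDiarmid's inequality and
\begin{equation}\label{e:jensen}
\E_\theta\W^2(\hat\mu_n,\hat\mu_{\theta,n})\geq\W^2(\hat\mu_n,\mu_\theta),
\end{equation}
which is obtained by averaging optimal couplings.

Let $\theta(\lambda)$ minimize $M(\cdot,\lambda)$ on $U$, and put $e(\lambda)=(\partial_\lambda V)(\theta(\lambda),\lambda)$. By \eqref{e:dM} and $\nabla m(\theta_\star)=0$,
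\begin{equation}\label{e:path}
\theta'(0)=H^{-1}\nabla v(\theta_\star)/2,\qquad e(0)=\varepsilon_\star^2,\qquad e'(0)=-v_\star.
\end{equation}
Decrease $\lambda_0$ so that $\lambda_0(1+\sup_{\mathcal N}|M|)\le c_U/2$ and, on $[0,\lambda_0]$, $\theta(\lambda)$ is interior to $U$, $e>0$ and $e'\le-v_\star/2$. Define $\varepsilon_0^2=e(\lambda_0)$. For $\varepsilon\in(\varepsilon_0,\varepsilon_\star]$, put $\lambda_\varepsilon=e^{-1}(\varepsilon^2)$ and $\theta_\varepsilon=\theta(\lambda_\varepsilon)$. Then \eqref{e:path} gives \eqref{e:drift}.

By \eqref{e:var}, $I_\varepsilon(\theta)\geq V(\theta,\lambda)-\lambda\varepsilon^2$, with equality when $\partial_\lambda V(\theta,\lambda)=\varepsilon^2$. For $\varepsilon<\varepsilon_\star$, taking $\lambda=\lambda_\varepsilon$ and using \eqref{e:far} shows that $\theta_\varepsilon$ is the unique minimizer. For $\theta$ near $\theta_\varepsilon$, the equation $\partial_\lambda V=\varepsilon^2$ has a smooth solution $\lambda$. Differentiating twice gives $J_\varepsilon=\lambda_\varepsilon H_\varepsilon\succ0$, where
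\begin{equation}\label{e:Heps}
H_\varepsilon=\nabla_\theta^2M+\lambda_\varepsilon\,g_\varepsilon g_\varepsilon^\top/v_\varepsilon,\qquad g_\varepsilon=\nabla_\theta\partial_\lambda M,\qquad v_\varepsilon=-\partial_\lambda^2V,
\end{equation}
all evaluated at $(\theta_\varepsilon,\lambda_\varepsilon)$. The same formula gives $H_{\varepsilon_\star}=H$.
\end{proof}

\subsection{Negative dependence in the assignment problem}

\begin{lemma}\label{l:assign}
Let $c_1,\dots,c_n$ be bounded measurable functions on a space $\mathcal X$, with $n\geq2$, and put $A(x_{1:n})=\min_\sigma\sum_ic_{\sigma(i)}(x_i)$. For a probability measure $\alpha$, let $Z(\alpha)=\int e^{-A}d\alpha^{\otimes n}$ and $Q=e^{-A}\alpha^{\otimes n}/Z(\alpha)$. For every bounded symmetric $F$ and every probability measure $\alpha'$,
\begin{align}
\Var_Q(F)&\le n\,\E_Q\Var_Q(F\mid x_{2:n}),\label{e:poinc}\\
\log\frac{Z(\alpha')}{Z(\alpha)}&\le n\left\{\frac{1}{Z(\alpha)}\int e^{-A}\,d(\alpha'\otimes\alpha^{\otimes(n-1)})-1\right\}.\label{e:tangent}
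\end{align}
\end{lemma}

\begin{proof}
\emph{Two points.} Fix $x_{3:n}$ and put $\kappa(p,q)=e^{-A(p,q,x_{3:n})}$. Superpose optimal assignments for $(p,q,x_{3:n})$ and $(r,o,x_{3:n})$, treating $p,q,r,o$ as four distinct vertices. The alternating path from $p$ ends at $r$ or $o$. Exchanging the two assignments along it preserves their total cost, so
\[
\kappa(p,q)\kappa(r,o)\le\max\{\kappa(p,r)\kappa(q,o),\ \kappa(p,o)\kappa(q,r)\}.
\]
Fix $o$ and let $\bar\kappa(p,q)=\kappa(p,q)/\{\kappa(p,o)\kappa(q,o)\}$. Then $\bar\kappa(p,q)\le\max\{\bar\kappa(p,r),\bar\kappa(q,r)\}$. For each $t$, the relation $\bar\kappa(p,q)\le t$ is thus symmetric and transitive, so its indicator is a positive semidefinite kernel. Writing $\bar\kappa=t_0-\int_0^{t_0}\mathbf 1\{\bar\kappa\le t\}dt$ with $t_0=\sup\bar\kappa$, we see that $\sum_{p,q}\xi_p\xi_q\kappa(p,q)\le0$ for finitely supported weights with $\sum_p\xi_p\kappa(p,o)=0$.

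A quadratic form that is nonpositive on a hyperplane is not positive definite on any plane. Hence the Gram determinant of $\alpha$ and $g\alpha$ under $\kappa$ is nonpositive for any bounded $g$. This is immediate when $g$ and the $c_j$ are simple functions, and follows in general by uniform approximation. It says that
\begin{equation}\label{e:neg}
\Cov_Q(g(x_1),g(x_2)\mid x_{3:n})\le0.
\end{equation}

\emph{Proof of \eqref{e:poinc}.} Let $P_i$ be conditional expectation given all coordinates but the $i$th, and let $\mathcal L=\sum_i(I-P_i)$. Condition on $x_{3:n}$ and center $F$. By symmetry, $P_2F=g(x_1)$ and $P_1F=g(x_2)$ for one centered function $g$. Under this conditional law,
\[
\E[(F-P_1F)(F-P_2F)]=\E[\{F-g(x_1)-g(x_2)\}^2]-\E[g(x_1)g(x_2)]\geq0
\]
by \eqref{e:neg}. The same holds for all pairs of indices, so $\|\mathcal LF\|^2\geq\langle F,\mathcal LF\rangle$ in $L^2(Q)$. On symmetric functions, the bounded nonnegative self-adjoint operator $\mathcal L$ therefore has no spectrum in $(0,1)$. Its kernel consists of constants, because $Q$ is equivalent to a product measure. Thus $\Var_Q F\le\langle F,\mathcal LF\rangle$, which is \eqref{e:poinc}.

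\emph{Proof of \eqref{e:tangent}.} Taking $F=\sum_ig(x_i)$ gives $\Var_QF\le n\Var_Qg(x_1)$, so $\Cov_Q(g(x_1),g(x_2))\le0$. Apply this to $\alpha_t=(1-t)\alpha+t\alpha'$ and $g=d(\alpha'-\alpha)/d\alpha_t$, for $0<t<1$. With $Q$ built from $\alpha_t$,
\[
\frac{d^2}{dt^2}\log Z(\alpha_t)=n(n-1)\E_Q[g(x_1)g(x_2)]-n^2\{\E_Qg(x_1)\}^2\le0.
\]
So $\log Z(\alpha_t)$ lies below its tangent at $t=0$, which is \eqref{e:tangent}.
\end{proof}

\subsection{The remainder of the transport cost}

Let $u_{1:n}$ have law $P=\mu_\star^{\otimes n}$ and empirical distribution $\hat\upsilon_n$. Define
\[
\rho_n=\W^2(\hat\mu_n,\mu_\star)+\E_P\W^2(\hat\upsilon_n,\mu_\star)+\sup_{\eta\in\mathcal N}\big\{|(\hat\mu_n-\mu_\star)(a_\eta)|+|(\hat\mu_n-\mu_\star)(\nabla_\eta a_\eta)|\big\}.
\]
For compactly supported distributions, $\E_P\W^2(\hat\upsilon_n,\mu_\star)=O(r_n)$ \citep[Theorem 1]{FG}. The supremum is $O_{\mathbb P}(n^{-1/2})$, since bounded Lipschitz parametric classes are Donsker \citep[Example 19.7]{vdV}. Hence $\rho_n=O_{\mathbb P}(r_n)$. Almost surely $\W(\hat\mu_n,\mu_\star)\to0$, and then $\rho_n\to0$. We fix such a data sequence.

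For $\eta\in\mathcal N$ and $l\in[0,\lambda_0]$, let
\[
R=R_\eta=\min_\sigma\sum_iG_\eta(y_{\sigma(i)},u_i),\qquad Q=Q_{\eta,l}\propto e^{-lR_\eta}P.
\]
All estimates below are uniform in $(\eta,l)$. We use the bounds $c|y-u|^2\le G_\eta(y,u)\le C|y-u|^2$ and the identity $\nabla_uG_\eta=-2\nabla^2\phi_\eta(u)(y-u)$.

\begin{lemma}\label{l:short}
There is a function $\delta$ of $u_{2:n}$, with $0<\delta\le C$, such that for every $u_1\in K$, every $\eta$ and every optimal $\sigma$,
\[
\max_i|y_{\sigma(i)}-u_i|\le\delta,\qquad \W(\hat\upsilon_n,\mu_\star)\le\delta.
\]
For each $x>0$ there is $c_x>0$ with $Q(\delta>x)\le e^{-c_xn}$ for large $n$. Moreover $\E_QR\le\E_PR\le Cn\rho_n$ and $\Var_QR=o(n)$.
\end{lemma}

\begin{proof}
Let $\varpi(x)$ be the supremum of $x$ and of all optimally matched distances, over all sample sizes, all $\eta$, and all pairs of samples in $K$ with $\W(\hat\mu_n,\mu_\star)+\W(\hat\upsilon_n,\mu_\star)\le x$. We claim that $\varpi(x)\to0$ as $x\to0$.

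Otherwise there is a sequence of such problems, with $x\to0$, in which some matched pair converges to $(y,u)$ with $y\neq u$. The average costs tend to zero, so the optimal couplings converge weakly to the diagonal coupling of $\mu_\star$. Every $(p,p)$ with $p\in K$ is then a limit of matched pairs. Take equally spaced points $p_0=u,\dots,p_N=y$. Cyclically reassign the pairs that approach $(y,u),(p_1,p_1),\dots,(p_{N-1},p_{N-1})$. In the limit, optimality gives
\[
c|y-u|^2\le C\sum_{j=1}^N|p_j-p_{j-1}|^2=C|y-u|^2/N,
\]
which is false for large $N$. This proves the claim. We set $\delta=\varpi\{\W(\hat\mu_n,\mu_\star)+\sup_{u_1}\W(\hat\upsilon_n,\mu_\star)\}$.

The mean $\E_QR$ is nonincreasing in $l$, and $R\le Cn\W^2(\hat\mu_n,\hat\upsilon_n)$. This gives the bound on the means. By Jensen's inequality, $dQ/dP\le e^{l\E_PR}=e^{o(n)}$. Changing one point changes $\W^2(\hat\upsilon_n,\mu_\star)$ by at most $C/n$. McDiarmid's inequality therefore gives the tail bound under $P$, and hence under $Q$.

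Finally, $R$ is $C\delta$-Lipschitz as a function of $u_1$. So \eqref{e:poinc} gives $\Var_QR\le Cn\E_Q\delta^2=o(n)$.
\end{proof}

We consider two perturbations of the cost, for $|s|\le s_0$ with $s_0$ a small constant:
\begin{itemize}
\item[(I)] $G^s=G_{\eta+s\mathbf e}$ for a unit vector $\mathbf e$, in which case we put $\chi=\delta$;
\item[(II)] $G^s(y,u)=G_\eta(y,u+sw(u))$, in which case we put $\chi=1$.
\end{itemize}
In both cases $|\partial_sG^s|+|\partial_s^2G^s|+|\nabla_y\partial_sG^s|$ is at most $C$ everywhere, and at most $C\chi$ when $|y-u|\le2\delta$. Also $\nabla_uG^s$ is affine in $y$ with uniformly invertible linear part, so
\begin{equation}\label{e:twist}
|\nabla_uG^s(y,u)-\nabla_uG^s(y',u)|\geq c|y-y'|.
\end{equation}
Let $R^s$ be the assignment cost for $G^s$ and let $\ell(s)=\log\E_Pe^{-lR^s}$. Put $\dot R=\sum_i\partial_sG^s(y_{\sigma(i)},u_i)|_{s=0}$, where $\sigma$ is the first optimal permutation at $s=0$ in a fixed ordering.

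\begin{lemma}\label{l:curv}
Let $l>0$ and $\Delta(s)=\{\ell(s)+\ell(-s)-2\ell(0)\}/s^2$. For both perturbations,
\[
l^2\Var_Q\dot R-Cnl\,\E_Q\chi\ \le\ \liminf_{s\to0}\Delta(s)\ \le\ \limsup_{s\to0}\Delta(s)\ \le\ Cnl\,\E_Q\chi.
\]
In particular $l\Var_Q\dot R\le Cn\E_Q\chi$.
\end{lemma}

\begin{proof}
Keeping the permutation $\sigma$ fixed gives
\begin{equation}\label{e:touch}
\ell(s)-\ell(0)\geq\log\E_Q\exp\Big\{-l\sum_i(G^s-G^0)(y_{\sigma(i)},u_i)\Big\}.
\end{equation}
The right side vanishes at $s=0$, where its second derivative is $l^2\Var_Q\dot R-l\E_Q\sum_i\partial_s^2G^s(y_{\sigma(i)},u_i)$. This proves the lower bound.

For the upper bound we reduce to perturbing one point. Fix $u_{2:n}$, and let $d_j$ be the optimal $G^0$-cost of assigning these points to the observations other than $y_j$. Put
\[
g(s,u)=\min_j\{G^s(y_j,u)+d_j\},\qquad Y(s)=\int_Ke^{-lg(s,u)}f(u)\,du.
\]
Apply \eqref{e:tangent} on $\mathcal X=[-s_0,s_0]\times K$ with $c_j(s,u)=lG^s(y_j,u)$, taking for $\alpha$ and $\alpha'$ the laws of $(0,u_1)$ and $(s,u_1)$ under $P$. It gives $\ell(s)-\ell(0)\le n\E_Q[Y(s)/Y(0)-1]$, and so
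\begin{equation}\label{e:one}
\Delta(s)\le n\,\E_Q\left[\frac{Y(s)+Y(-s)-2Y(0)}{s^2Y(0)}\right].
\end{equation}

Replace $g$ by $g_\beta=-\beta^{-1}\log\sum_je^{-\beta\{G^s(y_j,u)+d_j\}}$, which converges uniformly to $g$ as $\beta\to\infty$, and define $Y_\beta$ accordingly. Write $\langle\cdot\rangle$ and $\mathrm{var}$ for the mean and variance over $j$ under weights proportional to these exponentials. For vectors, $\mathrm{var}$ is the sum of the coordinate variances. Direct differentiation gives
\begin{align}
Y_\beta''(s)&=\int_K\big\{l^2\langle\partial_sG^s\rangle^2-l\langle\partial_s^2G^s\rangle+l\beta\,\mathrm{var}(\partial_sG^s)\big\}e^{-lg_\beta}f\,du,\label{e:Y}\\
\beta\,\mathrm{var}(\nabla_uG^s)&=\langle\dv_u\nabla_uG^s\rangle-\dv_u\nabla_ug_\beta.\nonumber
\end{align}
Since $|\nabla_ug_\beta|\le C$, the second identity and the divergence theorem give
\begin{equation}\label{e:lap}
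\int_K\beta\,\mathrm{var}(\nabla_uG^s)\,du\le C,
\end{equation}
with $C$ independent of $n$ and $\beta$. The oscillation of $g_\beta$ in $(s,u)$ is at most $C$, so $e^{-lg_\beta}f\le CY_\beta(0)$.

Write a variance as half the mean squared difference of two independent copies. Then \eqref{e:twist} gives $\mathrm{var}(\partial_sG^s)\le C\,\mathrm{var}(\nabla_uG^s)$, and hence $Y_\beta''\le ClY_\beta(0)$. Integrating twice and letting $\beta\to\infty$ shows that the fraction in \eqref{e:one} is at most $Cl$ for all $0<|s|\le s_0$.

For small $s$ this improves. By Lemma \ref{l:short}, the function $G^0(y_j,u)+d_j-g(0,u)$ is positive on the compact set $\{(j,u):|y_j-u|\geq2\delta\}$. So there is $s_1>0$, which may depend on $n$, $\eta$ and $u_{2:n}$, such that for $|s|\le s_1$ the indices with $|y_j-u|\geq2\delta$ have total weight exponentially small in $\beta$, uniformly in $(s,u)$. For the other indices the bounds by $C\chi$ apply, also along the segments joining the points $y_j$. With \eqref{e:twist}, we obtain as $\beta\to\infty$
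\[
|\langle\partial_sG^s\rangle|+|\langle\partial^2_sG^s\rangle|\le C\chi+o(1),\qquad \beta\,\mathrm{var}(\partial_sG^s)\le C\chi^2\beta\,\mathrm{var}(\nabla_uG^s)+o(1).
\]
Insert these in \eqref{e:Y}, use \eqref{e:lap} and $\chi\le C$, integrate twice, and let $\beta\to\infty$. The fraction in \eqref{e:one} is then at most $Cl\chi$ for $0<|s|\le s_1$. The reverse Fatou lemma concludes the proof.
\end{proof}

\subsection{Approximation of the acceptance probability}

Let $D=n\W^2(\hat\mu_n,\hat\mu_{\theta,n})$, and define
\[
M_n(\theta,\lambda)=-\frac1{n\lambda}\log\E_\theta e^{-\lambda D},\qquad E_n=\partial_\lambda(\lambda M_n).
\]
Both equal $\E_\theta D/n$ at $\lambda=0$. With $z_i=T_\eta(u_i)$, \eqref{e:split} gives
\begin{equation}\label{e:D}
D=n\hat\mu_n(a_\eta)+\sum_ib_\eta(u_i)+R_\eta.
\end{equation}
By Lemma \ref{l:pot}, the law of $z_{1:n}$ tilted by $e^{-\lambda D}$ corresponds to $u_{1:n}\sim Q_{\eta,\lambda}$, since the factors involving $b_\eta$ cancel. Thus $E_n=\E_QD/n$ and $\partial_\lambda E_n=-\Var_Q(D)/n$ for $Q=Q_{\eta,\lambda}$, and
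\begin{equation}\label{e:Mn}
M_n(\eta)-M(\eta)=(\hat\mu_n-\mu_\star)(a_\eta)+N_n(\eta,\lambda),\qquad N_n(\eta,l)=-\frac1{nl}\log\E_Pe^{-lR_\eta}.
\end{equation}

\begin{lemma}\label{l:approx}
Uniformly on $\mathcal N$:
\begin{itemize}
\item[(a)] $M_n-M$, $\nabla_\theta(M_n-M)$ and $E_n-\partial_\lambda V$ are bounded by $C\rho_n$ in norm;
\item[(b)] $\nabla_\theta(M_n-M)$ is Lipschitz in $\theta$ with constant $o(1)$;
\item[(c)] $E_n-M_n-\lambda\partial_\lambda M$ is Lipschitz in $\theta$ with constant $o(1)\sqrt\lambda$;
\item[(d)] $\partial_\lambda E_n=\partial_\lambda^2V+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
We work in the interior of $\mathcal N$ with $l>0$. The bounds extend to the boundary by continuity, using the Arzel\`a--Ascoli theorem for the gradients. The first term in \eqref{e:Mn} tends to zero in $C^2(\mathcal N)$, and is at most $C\rho_n$ in $C^1(\mathcal N)$.

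A continuous function on an interval whose upper symmetric second derivative is everywhere nonnegative is convex. Lemma \ref{l:curv} for perturbation (I) thus shows that $N_n+\kappa_n|\eta|^2/2$ is convex in $\eta$ and $N_n-\kappa_n|\eta|^2/2$ is concave, where $\kappa_n=C\sup\E_Q\delta\to0$. Hence $\nabla_\eta N_n$ exists and is $\kappa_n$-Lipschitz in $\eta$. This proves (b).

Since \eqref{e:touch} is an equality at $s=0$,
\begin{equation}\label{e:grad}
\mathbf e\cdot\nabla_\eta N_n=\E_Q\dot R/n.
\end{equation}
Put $F_n=lN_n$, so that $\partial_lF_n=\E_QR/n$. We have $0\le N_n\le\E_PR/n$. Also $|\dot R|\le CR$, because $|\nabla_\eta G_\eta|\le C|y-u|^2$. So $N_n$, $\nabla_\eta N_n$ and $\partial_lF_n$ are bounded by $C\rho_n$. Differentiating \eqref{e:Mn} gives
\begin{equation}\label{e:EM}
E_n-M_n-\lambda\partial_\lambda M=\lambda(\hat\mu_n-\mu_\star)(\partial_\lambda a_\eta)+\big[\lambda\,\partial_\lambda N_n+(\partial_lF_n-N_n)\big]_{l=\lambda},
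\end{equation}
where $\partial_\lambda N_n$ acts on $\eta$ only. This proves (a).

For fixed $u_{1:n}$, $R_\eta$ is Lipschitz along any line with direction $\mathbf e$, and its derivative equals $\dot R$ wherever it exists. By Fubini's theorem, the derivative of $\partial_lF_n$ along the line is almost everywhere
\begin{equation}\label{e:cross}
\E_Q\dot R/n-l\Cov_Q(R,\dot R)/n.
\end{equation}
By Lemmas \ref{l:short} and \ref{l:curv},
\[
l|\Cov_Q(R,\dot R)|/n\le\sqrt l\,(\Var_QR/n)^{1/2}(l\Var_Q\dot R/n)^{1/2}=o(1)\sqrt l.
\]
With \eqref{e:grad}, this shows that $\partial_lF_n-N_n$ is $o(1)\sqrt l$-Lipschitz in $\eta$. The other terms in \eqref{e:EM} are $o(1)\lambda$-Lipschitz in $\theta$, so (c) follows.

Finally, \eqref{e:cross} is also the derivative in $l$ of $\mathbf e\cdot\nabla_\eta F_n$, and $\partial_l^2F_n=-\Var_QR/n=o(1)$. All first partial derivatives of $F_n$ are therefore $o(1)$-Lipschitz in $(\eta,l)$. Hence so is the derivative of $\lambda\mapsto F_n((\theta,\lambda),\lambda)$. Since $\lambda M_n$ is smooth in $\lambda$, this proves (d).
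\end{proof}

For $Q=Q_{\eta,\lambda}$, set
\[
X=\frac{D-\E_QD}{\sqrt n},\qquad p_{n,\eta}(\Lambda,x)=\E_Q\big[\Lambda e^{\Lambda(X-x)}\mathbf 1\{X\le x\}\big].
\]
Undoing the tilt gives, for $\lambda>0$, the exact formula
\begin{equation}\label{e:tilt}
L_n(\theta)=\frac{e^{n\lambda\{\varepsilon_n^2-M_n(\eta)\}}}{\lambda\sqrt n}\;p_{n,\eta}\big(\lambda\sqrt n,\ \sqrt n\{\varepsilon_n^2-E_n(\eta)\}\big).
\end{equation}

\begin{lemma}\label{l:llt}
For large $n$, $p_{n,\eta}(\Lambda,x)\le C$ for all $\eta\in\mathcal N$, $0<\Lambda\le\sqrt n$ and $x\in\mathbb R$. Suppose that $\eta_n\to\eta=(\theta,\lambda)$ in $\mathcal N$, with $\lambda<\lambda_0$. Then $X$, taken at $\eta_n$, converges in law to a centered Normal variable with variance $-\partial_\lambda^2V(\eta)$. If also $x_n\to x$ and $\Lambda_n\to\infty$ with $\Lambda_n\le\sqrt n$, then $p_{n,\eta_n}(\Lambda_n,x_n)$ converges to the density of that variable at $x$.
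\end{lemma}

\begin{proof}
By Lemma \ref{l:approx}(d), $X$ has bounded variance. A Taylor expansion of $\lambda M_n$ with increment $s/\sqrt n$ gives $\log\E_Qe^{-sX}\to-s^2\partial_\lambda^2V(\eta)/2$ for all $s\geq0$. Tightness, uniform integrability and uniqueness of Laplace transforms give the convergence in law.

For the local statements we integrate by parts along $w$. With $\dot R$ taken from perturbation (II), put
\[
\Gamma=\hat\upsilon_n(w\cdot\nabla b_\eta)+\frac{\dot R}n,\qquad S=\frac1{\sqrt n}\Big\{\lambda\dot R-\sum_i\frac{\dv(fw)}f(u_i)\Big\}.
\]
Almost everywhere, $\dot R=\sum_iw(u_i)\cdot\nabla_{u_i}R$, and so $n\Gamma=\sum_iw(u_i)\cdot\nabla_{u_i}D$ by \eqref{e:D}. The density of $Q$ is Lipschitz on $K^n$ and $w$ vanishes near $\partial K$. Hence, for $h\in C^1$,
\begin{equation}\label{e:ibp}
\E_Q[h'(X)\Gamma]=\E_Q[h(X)S].
\end{equation}
Taking $h=1$ gives $\E_QS=0$. Then \eqref{e:poinc} and Lemma \ref{l:curv} give $\E_QS^2\le C$. Lemma \ref{l:short} gives $|\Gamma-\gamma(\eta)|\le C\delta$.

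Identity \eqref{e:ibp} extends to $h_{\Lambda,x}(t)=\min(1,e^{\Lambda(t-x)})$ with its left derivative, by averaging this function over $[t-\xi,t]$ and letting $\xi\downarrow0$. Therefore, for every $\xi>0$,
\[
\big|\gamma(\eta)p_{n,\eta}(\Lambda,x)-\E_Q[h_{\Lambda,x}(X)S]\big|\le C\xi\,p_{n,\eta}(\Lambda,x)+C\sqrt n\,Q(\delta>\xi).
\]
The last term tends to zero and $\gamma\geq c$. Taking $\xi$ small proves the uniform bound, and it then follows that the left side tends to zero uniformly.

Use this for $\Lambda_n$ and for a fixed $\Lambda$. By the Cauchy--Schwarz inequality and the convergence in law,
\[
\limsup_n|p_{n,\eta_n}(\Lambda_n,x_n)-p_{n,\eta_n}(\Lambda,x_n)|\le C\limsup_n\big(\E_Q[e^{2\Lambda(X-x_n)}\mathbf 1\{X\le x_n\}]\big)^{1/2}\le C\Lambda^{-1/2}.
\]
For fixed $\Lambda$, $p_{n,\eta_n}(\Lambda,x_n)$ converges to the corresponding Normal expectation. As $\Lambda\to\infty$, that expectation tends to the Normal density at $x$.
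\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{p:main}]
By the subsequence criterion for convergence in probability, it suffices to work with a fixed data sequence along which $\rho_n\to0$ and $\varepsilon_n\to\varepsilon$, and to bound the errors in $\tau_n$ and $\hat\theta_n$ by $C\rho_n$ for large $n$.

\emph{The center.} By Lemma \ref{l:approx}(a,b), for large $n$ the function $M_n(\theta,\lambda)-\theta^\top H\theta/4$ is convex in $\theta\in U$. The minimizer $\theta_n(\lambda)$ of $M_n(\cdot,\lambda)$ on $U$ is continuous in $\lambda$ and lies within $C\rho_n$ of $\theta(\lambda)$, so it is interior. The function $e_n(\lambda)=E_n(\theta_n(\lambda),\lambda)$ is continuous and within $C\rho_n$ of $e(\lambda)$. By \eqref{e:jensen}, parameters outside $U$ do not affect $\tau_n$ for large $n$. Hence $\tau_n=e_n(0)=\varepsilon_\star^2+O(\rho_n)$.

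Put $\lambda_n=0$ if $t_n\geq0$. Otherwise $e_n(0)>\varepsilon_n^2>e_n(\lambda_0)$, and we let $\lambda_n$ be the smallest solution of $e_n(\lambda)=\varepsilon_n^2$. Define $\hat\theta_n=\theta_n(\lambda_n)$. In both cases $e(\lambda_n)=\min(\varepsilon_n^2,\varepsilon_\star^2)+O(\rho_n)$. Since $e'\le-v_\star/2$, we get $\lambda_n\to\lambda_\varepsilon$ and $|\hat\theta_n-\theta_{\varepsilon_n}|\le C\rho_n$.

Suppose that $\varepsilon=\varepsilon_\star$ and $t_n<0$. Integrating Lemma \ref{l:approx}(d) gives, for $\theta\in\{\hat\theta_n,\theta_n(0)\}$,
\begin{equation}\label{e:exp}
E_n(\theta,\lambda_n)=M_n(\theta,0)-(v_\star+o(1))\lambda_n,\quad M_n(\theta,\lambda_n)=M_n(\theta,0)-(v_\star/2+o(1))\lambda_n.
\end{equation}
As $M_n(\hat\theta_n,\lambda_n)\le M_n(\theta_n(0),\lambda_n)$, the second relation gives $0\le M_n(\hat\theta_n,0)-\tau_n\le o(\lambda_n)$. The first relation and strong convexity then give
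\begin{equation}\label{e:lam}
t_n=-(v_\star+o(1))\lambda_n,\qquad |\hat\theta_n-\theta_n(0)|^2=o(|t_n|).
\end{equation}

Passing to a further subsequence, we may assume that $\sqrt n\,t_n\to\zeta\in[-\infty,\infty]$.

\emph{Case 1: $\zeta>-\infty$.} Here $\varepsilon=\varepsilon_\star$. Let $\bar s_n=\max(t_n,n^{-1/2})^{1/2}$, which tends to zero, and write $\theta=\theta_n(0)+\bar s_nh$. By Lemma \ref{l:approx}(b) and the convergence in law in Lemma \ref{l:llt} with $\lambda=0$, for fixed $h$,
\[
L_n(\theta)=\Phi\Big(\sqrt{n/v_\star}\,\big\{t_n-\bar s_n^2(h^\top Hh/2+o(1))\big\}\Big)+o(1).
\]
By \eqref{e:lam}, $\hat\theta_n-\theta_n(0)=o(\bar s_n)$, so \eqref{e:shape} has the same expansion. The two functions of $h$ thus converge almost everywhere to the same nonzero limit. For $\theta\in U$, strong convexity, McDiarmid's inequality and $n\bar s_n^4\geq1$ give
\[
L_n(\theta)\le\exp\{-c(h^\top Hh/4-1)_+^2\}.
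\]
Both functions are therefore dominated by $Ce^{-c|h|^2}$. By dominated convergence, $\int_UL_n\,d\pi$ has order $\bar s_n^k$, so the complement of $U$ is negligible by \eqref{e:far}. Since the prior density is continuous and positive on $U$, the two normalized densities of $h$ have the same limit in $L^1$.

\emph{Case 2: $\zeta=-\infty$.} Now $\lambda_n\sqrt n\to\infty$, by \eqref{e:lam} or because $\lambda_\varepsilon>0$. Write $\theta=\hat\theta_n+h/\sqrt{n\lambda_n}$. By Lemma \ref{l:approx}(b), for fixed $h$,
\begin{equation}\label{e:quad}
n\lambda_n\{M_n(\theta,\lambda_n)-M_n(\hat\theta_n,\lambda_n)\}\to\tfrac12h^\top\nabla^2_\theta M(\theta_\varepsilon,\lambda_\varepsilon)h,
\end{equation}
and the left side is at least $h^\top Hh/4$ whenever $\theta\in U$. For fixed $h$, the difference in braces is thus $o(n^{-1/2})$. Since $\varepsilon_n^2=E_n(\hat\theta_n,\lambda_n)$, Lemma \ref{l:approx}(c) gives
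\[
\sqrt n\{\varepsilon_n^2-E_n(\theta,\lambda_n)\}\to-\sqrt{\lambda_\varepsilon}\,g_\varepsilon\cdot h.
\]
Apply \eqref{e:tilt} with $\lambda=\lambda_n$, together with \eqref{e:quad}, Lemma \ref{l:llt} and \eqref{e:Heps}. We obtain
\[
\frac{L_n(\theta)}{Z_n}\to\frac{e^{-h^\top H_\varepsilon h/2}}{\sqrt{2\pi v_\varepsilon}},\qquad Z_n=\frac{e^{n\lambda_n\{\varepsilon_n^2-M_n(\hat\theta_n,\lambda_n)\}}}{\lambda_n\sqrt n},
\]
and the ratio is at most $Ce^{-h^\top Hh/4}$ on $U$. Our choice of $\lambda_0$ ensures that $Z_n\geq n^{-1/2}e^{-c_Un/2}$, so the complement of $U$ is again negligible by \eqref{e:far}. By dominated convergence, the posterior law of $h$ converges in total variation to the centered Normal law with covariance $H_\varepsilon^{-1}$. If $\varepsilon<\varepsilon_\star$, then $\lambda_nH_\varepsilon\to J_\varepsilon$, which proves the second assertion.

If $\varepsilon=\varepsilon_\star$, put $x=\sqrt{n/v_\star}\,|t_n|$ and $\xi=h^\top Hh/(2\lambda_n\sqrt{nv_\star})$. Then \eqref{e:shape} is proportional to $\Phi(-x-\xi)/\Phi(-x)$. We have $x\to\infty$ and $\xi\to0$, while \eqref{e:lam} gives $x\xi=(1+o(1))h^\top Hh/2$, with $o(1)$ independent of $h$. The ratio is at most $e^{-x\xi}$, and by Mills' ratio it converges to $e^{-h^\top Hh/2}$. So the law of $h$ under $\tilde\pi_n$ has the same limit as under $\pi_n$.
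\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rate}]
Along the subsequences used above, the posterior law of $(\theta-\hat\theta_n)/s_n$ converges in total variation to a law with a bounded density. By Propositions \ref{p:target} and \ref{p:main},
\begin{equation}\label{e:center}
\hat\theta_n-\theta_\star=(t_n)_-\Big\{\frac{H^{-1}\nabla v(\theta_\star)}{2v_\star}+o_{\mathbb P}(1)\Big\}+O_{\mathbb P}(r_n).
\end{equation}
The first assertion follows, since $t_n=-n^{-1/3}$ gives $s_n=n^{-1/3}$.

For the second, it suffices to show that $\delta_n/(s_n+|\hat\theta_n-\theta_\star|)\to0$ in probability. Indeed, along a further subsequence, either $\delta_n=o(s_n)$ or $s_n+\delta_n=o(|\hat\theta_n-\theta_\star|)$. The mass of the ball vanishes in the first case because the limiting density is bounded, and in the second by tightness.

Let $d\le6$ and $\nabla v(\theta_\star)\neq0$. Then \eqref{e:center} gives $|\hat\theta_n-\theta_\star|\geq c(t_n)_--O_{\mathbb P}(n^{-1/3})$. Take a large constant $B$. If $t_n\geq-Bn^{-1/3}$, then $s_n\geq B^{-1/2}n^{-1/3}$. Otherwise $|\hat\theta_n-\theta_\star|\geq n^{-1/3}$, outside an event whose limiting probability is arbitrarily small for large $B$. This proves the claim, including for the scale model when $d\le6$.

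It remains to treat the scale model with $d>6$. There $\partial_\theta\phi_{\theta,0}=\phi_{1,0}$ up to a constant. So $\partial_\theta\phi_\eta$ is uniformly strongly convex for $\eta$ near $(1,0)$, and $\partial_\theta G_\eta(y,u)\geq c|y-u|^2$. Under $Q$ each $u_i$ has a density bounded by $C$, since $R$ has bounded oscillation in one coordinate. The $n$ balls of radius $cn^{-1/d}$ around the observations thus carry probability at most $1/2$. By \eqref{e:grad},
\[
\partial_\theta N_n\geq c\,\E_Q\min_j|y_j-u_1|^2\geq cn^{-2/d}.
\]
By \eqref{e:dM}, $\partial_\theta M(1,\lambda)=-\lambda v'(1)/2+O(\lambda^2)\geq0$ for small $\lambda\geq0$. Hence \eqref{e:Mn} gives
\[
\partial_\theta M_n(1,\lambda_n)\geq cn^{-2/d}-O_{\mathbb P}(n^{-1/2}),
\]
the case $\lambda_n=0$ following by continuity. The function $\partial_\theta M_n(\cdot,\lambda_n)$ is $C$-Lipschitz and vanishes at $\hat\theta_n$. Therefore $|\hat\theta_n-1|\geq cn^{-2/d}$ with probability tending to one.
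\end{proof}

\end{document}
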